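\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\W}{\bar{W}}
\newcommand{\U}{\bar{U}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Truthfulness of Quid Pro Quo:\\ A Short Proof for Independent Players and a Perfect Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nodes that share a stream of tasks are tempted to overstate their costs and leave the work to others. The Quid Pro Quo mechanism of Santos, Fern\'andez Anta and L\'opez Fern\'andez removes this temptation without payments. Their main theorem assumes $n\ge2$ independent players, exact normalization of costs, a perfect acceptance test and an ideal random generator. It states that honesty is the best strategy, and that it yields expected normalized work $1/(n+n^2)$ per task, against $1/(2n)$ for values that are rejected or independent of the true cost. In this paper we prove the theorem, under the same assumptions, by applying the inequality of arithmetic and geometric means once. That step gives the lower bound for all strategies, its value, and the fact that only honesty attains it. The proof needs no aggregated player, no social optimality and no rearrangement theorem, and its only integral is $\int_0^1u^k\,du$.
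\end{abstract}

\section{Introduction}

In a collaborative network, each task should go to a node that can execute it cheaply. Costs, however, are private, and there is often no currency with which to reward a node for revealing them. The \emph{Quid Pro Quo} mechanism (QPQ) of Santos et al.~\cite{QPQ} asks each node (or player) for the quantile of her present cost within her own cost distribution, and gives the task to the lowest quantile. True quantiles are uniformly distributed. A player whose answers are not uniform has them replaced by random numbers.

This control leaves many lies undetected. For instance, a player with true quantile $x$ may publish $1-x$, or anything else that has the uniform distribution. The main result of \cite{QPQ} (Theorem 4.8 there, together with Proposition 4.6) is that, for independent players and an idealized mechanism, no lie is profitable, whether it is detected or not. Our purpose is to give this result a proof of a few lines.

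\subsection{State of the Art}

QPQ belongs to the linking mechanisms of Jackson and Sonnenschein \cite{JS}, which constrain the frequencies of a player's reports. The proof in \cite{QPQ} is indirect. It merges the opponents into an aggregated player with a Beta distribution, and shows by a triple integral that a lie does not change the expected work of this player. A profitable lie would then reduce the total work, contradicting social optimality. Two further integrations give the constants. Christoforou et al.~\cite{FEDoR} use the same scheme of invariance and contradiction to allocate several goods, and Santos et al.~\cite{Corr} study correlated players, a case that we do not treat.

The shortest earlier approach we know of looks at one player only. Her probability of being selected is monotone in her report, and a lie merely rearranges her reports. Dasgupta and Mishra \cite{DM} argue in this way for finite rankings, and Halpern et al.~\cite{HPZ} have recently studied a finite relative of QPQ, in which each item goes to the agent who ranks it highest. For QPQ, this approach leaves the real work to the rearrangement theorem for arbitrary joint distributions with given marginals \cite{HLP,CSS}. Strictness then requires the equality case of that theorem, and the optimal value is computed separately.

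Another line of work explains quotas as substitutes for payments; see Matsushima et al.~\cite{MMY} and Ball and Kattwinkel \cite{BK}. The payments in question are those of Myerson \cite{Myerson} and Rochet \cite{Rochet}. Our inequality can be read as an explicit instance of this known principle, as Section~\ref{s:real} explains, although the proof uses none of the theory. Our first step, conditioning on the player's own quantile, is also standard. It appears in \cite{QPQ}, and Cs\'oka \cite[Lemma 4.6]{Csoka} uses it to compute truthful payoffs under a weighted quantile rule.

\subsection{Contributions}

Our contribution is the observation that, once quantiles are measured from the top, the theorem is the expectation of the elementary inequality $ab^{n-1}\le(a^n+(n-1)b^n)/n$. We have not seen it proved in this way. Within the model of \cite{QPQ}, stated below as (A1)--(A3), this has three advantages.

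\paragraph{No comparison of strategies}
Each term on the right of the inequality involves either the true value or the value used by the mechanism, but never both. Its expectation is therefore the same for all strategies, and no theorem about joint distributions is needed.

\paragraph{A single computation}
The same line identifies the best strategy and evaluates it. Propositions 4.2--4.7 of \cite{QPQ} are not used.

\paragraph{Every lie loses}
The inequality is strict for $a\ne b$, so every dishonest strategy does strictly more expected normalized work. For uniform lies that depend on the true cost, \cite{QPQ} proves a weak inequality, by a computation written for a joint density. We need no density, so deterministic lies are covered as well.

\subsection{Structure}

Section~\ref{s:definitions} sets the notation. Section~\ref{s:qpq} recalls the mechanism and proves the main theorem, the whole argument being Proposition~\ref{p:select} and Theorem~\ref{t:main}. Section~\ref{s:real} applies the same inequality when the test on one player is imperfect, and Section~\ref{s:conclusion} closes the paper.

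\section{Definitions}
\label{s:definitions}

We work in the setting of \cite{QPQ}. Throughout, \emph{uniform} means uniformly distributed on $[0,1]$.

\begin{defn}[Problem]
Tasks arrive one at a time, and each is assigned to one player in $N=\{1,\dots,n\}$, where $n\ge2$. For each task, player $j$ privately observes a real cost $C_j$ with cumulative distribution function $F_j$.
\end{defn}

\begin{defn}[Normalized cost]
The normalized cost of player $j$ is $X_j=F_j(C_j)$ if $F_j$ is continuous. In general it is $X_j=(1-V_j)F_j(C_j-)+V_jF_j(C_j)$, where $V_j$ is a fresh private uniform variable.
\end{defn}

This is the probability integral transformation, which we take to be computed exactly, as in \cite{QPQ}. It is a standard fact \cite{Rusch} that $X_j$ is uniform, and that $C_j=Q_j(X_j)$ almost surely for the nondecreasing function $Q_j(u)=\inf\{c:F_j(c)\ge u\}$, $0<u<1$.

\begin{defn}[Strategy]
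A strategy of player $j$ chooses the value $R_j$ that she publishes. She is \emph{honest} in a task if $R_j=X_j$ with probability one, and \emph{dishonest} otherwise.
\end{defn}

\begin{defn}[Work and utility]
Let $d$ be the player who executes the task. Player $i$ has normalized work $\W_i=X_i\one\{d=i\}$, normalized utility $\U_i=X_i-\W_i$, and real utility $U_i=C_i\one\{d\ne i\}$.
\end{defn}

\section{The Quid Pro Quo Mechanism}
\label{s:qpq}

For each task, QPQ proceeds as follows.
\begin{enumerate}
\item All players publish their values $R_j$ simultaneously.
\item Each value is tested. The \emph{final value} $Z_j$ is $R_j$ if the test accepts it, and a random number otherwise.
\item The player with the smallest final value executes the task.
\end{enumerate}

Unless we say otherwise, we fix one task and condition on everything that happened before it. The assumptions are those of the analysis in \cite{QPQ}.

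\paragraph{(A1) Independent players}
The costs are independent across players and of the past. A player computes $R_j$ from what she knows of the past, her own cost and fresh private randomness.

\paragraph{(A2) Perfect acceptance test}
The value $R_j$ is accepted if its distribution is uniform, and rejected if it is not.

\paragraph{(A3) Ideal punishment}
A rejected value is replaced by a uniform variable independent of everything else. (The protocol of \cite{QPQ} uses a pseudorandom value, which its analysis idealizes in this way.)

\subsection{Formal Analysis of QPQ}

We first find the probability that a player is selected, and then her best strategy.

\paragraph{Probability of execution}

\begin{prop}\label{p:select}
Under (A1)--(A3), for all strategies and every player $i$, the value $Z_i$ is uniform and
\begin{equation}\label{eq:select}
\Pr[d=i\mid X_i,Z_i]=(1-Z_i)^{n-1}.
\end{equation}
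\end{prop}

\begin{proof}
Each $Z_j$ is uniform, by (A2) if $R_j$ is accepted and by (A3) if not. The pairs $(X_j,Z_j)$, $j\in N$, are independent, since each is a function of that player's own cost, randomness and replacement value. So, given $(X_i,Z_i)$, the other $n-1$ final values exceed $Z_i$ independently, each with probability $1-Z_i$. Ties have probability zero.
\end{proof}

\paragraph{Players' strategies}

\begin{thm}\label{t:main}
Assume (A1)--(A3) and $n\ge2$. Whatever the strategies of the other players, every strategy of player $i$ satisfies
\[
E[\W_i]\ \ge\ \frac1{n+n^2},
\]
with equality if and only if she is honest. If her published value is not uniform, or is independent of $X_i$, then $E[\W_i]=\frac1{2n}>\frac1{n+n^2}$. Honesty therefore gives her strictly higher expected normalized utility than any dishonest strategy.
\end{thm}

\begin{proof}
Let $A=1-X_i$ and $B=1-Z_i$. Both are uniform, so $E[A^k]=E[B^k]=\frac1{k+1}$. By \eqref{eq:select},
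\begin{equation}\label{eq:work}
E[\W_i]=E[(1-A)B^{n-1}]=\frac1n-E[AB^{n-1}].
\end{equation}
The geometric mean of the $n$ numbers $A^n,B^n,\dots,B^n$ is at most their arithmetic mean, that is,
\begin{equation}\label{eq:amgm}
AB^{n-1}\ \le\ \frac{A^n+(n-1)B^n}{n},
\end{equation}
with equality exactly when $A=B$.\footnote{For a direct check, $n$ times the difference of the two sides is $\sum_{k=1}^{n-1}B^{n-1-k}(A-B)(A^k-B^k)$. No term is negative, and the last one is positive if $A\ne B$.}
The right side has expectation $\frac1{n+1}$. Hence $E[\W_i]\ge\frac1n-\frac1{n+1}=\frac1{n+n^2}$, with equality if and only if $Z_i=X_i$ almost surely. This condition is honesty, since an honest value is accepted and a replacement equals $X_i$ with probability zero.

If $R_i$ is not uniform, or is independent of $X_i$, then $A$ and $B$ are independent, and \eqref{eq:work} gives $E[\W_i]=\frac12\cdot\frac1n$. This exceeds $\frac1{n(n+1)}$ because $n+1>2$. Finally, $E[\U_i]=\frac12-E[\W_i]$.
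\end{proof}

This completes the proof of the main result. For two players it amounts to the identity $E[\W_i]=\frac16+\frac12E[(X_i-Z_i)^2]$. Note that the value $\frac1{2n}$ belongs to the two kinds of lie named in the theorem, as in Proposition 4.7 of \cite{QPQ}. Other lies may have other costs: for $R_i=1-X_i$, \eqref{eq:work} gives $\frac1{n+1}$.

Since the bound does not depend on the past, a player also gains nothing by lying now in order to influence later rounds.

\begin{cor}
Under (A1)--(A3), the expected total normalized work of a player over the first $m$ tasks is at least $m/(n+n^2)$, even if strategies depend on the history. Equality holds if and only if she almost surely publishes her normalized cost in all $m$ tasks.
\end{cor}

\begin{proof}
Apply Theorem~\ref{t:main} to each task given its past, average over the past, and add.
\end{proof}

\paragraph{Real expected utility}

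For completeness we recover the other theorem of \cite{QPQ} (Theorem 4.9 there), and check that honesty is also optimal in the player's own units. The second half of the proof is the invariance argument of \cite{QPQ}, with the opponents' values converted into those units.

\begin{prop}
Assume (A1)--(A3) and $E|C_i|<\infty$. An honest player $i$ has
\[
E[U_i]=E\big[C_i\big(1-(1-X_i)^{n-1}\big)\big],
\]
which is $\int c\,f_i(c)\big(1-(1-F_i(c))^{n-1}\big)\,dc$ if $C_i$ has density $f_i$. No strategy gives her more.
\end{prop}

\begin{proof}
The formula follows from \eqref{eq:select} with $Z_i=X_i$, since $C_i=Q_i(X_i)$. For an arbitrary strategy, let $Y=\min_{j\ne i}Z_j$. As $Q_i$ is nondecreasing,
\[
\big(Q_i(X_i)-Q_i(Y)\big)\big(\one\{Z_i<Y\}-\one\{X_i<Y\}\big)\ \ge\ 0 .
\]
Take expectations. The terms with $Q_i(Y)$ are integrable because $|Q_i(Y)|\le\sum_{j\ne i}|Q_i(Z_j)|$, and they cancel because $(Z_i,Y)$ and $(X_i,Y)$ have the same distribution. What remains is $E[C_i\one\{Z_i<Y\}]\ge E[C_i\one\{X_i<Y\}]$. Subtracting both sides from $E[C_i]$ gives the claim.
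\end{proof}

\paragraph{Fairness}

Averaging \eqref{eq:select} gives $\Pr[d=i]=1/n$. So, under (A1)--(A3), all players expect the same share of the tasks whatever their strategies, which is Corollary 4.11 of \cite{QPQ}.

\section{Towards real environments}
\label{s:real}

A real test sees finitely many values and can enforce uniformity only approximately. Inequality \eqref{eq:amgm} is still useful then, because it holds for each outcome. Define
\[
p(z)=(1-z)^{n-1}-\frac{n-1}{n}(1-z)^n .
\]
In terms of the true value $x\in[0,1]$ and the final value $z\in[0,1]$, the inequality reads
\begin{equation}\label{eq:price}
x(1-z)^{n-1}-p(z)\ \ge\ -\frac{(1-x)^n}{n},
\end{equation}
with equality only for $z=x$. Thus $p$ is a payment that would make the truth optimal, in the sense of \cite{Myerson,Rochet}. A perfect test fixes $E[p(Z_i)]$, so the payment need not be made. An imperfect test fixes it approximately, which yields the following bound. Yin et al.~\cite{YAZ} earlier bounded the gain from undetected deviations in a similar way for a related mechanism. In this section we do not condition on the past.

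\begin{prop}\label{p:ks}
Consider $m$ tasks. Suppose that in each task $t$ the value $X_i(t)$ is uniform, $Z_i(t)\in[0,1]$ has any distribution, and the other final values are uniform, mutually independent, and jointly independent of $(X_i(t),Z_i(t))$. Let $G$ be the empirical distribution function of $Z_i(1),\dots,Z_i(m)$, and let $D=\sup_{0\le z\le1}|G(z)-z|$ be its Kolmogorov--Smirnov distance from the uniform one. Then
\[
\frac1m\sum_{t=1}^mE[\W_i(t)]\ \ge\ \frac1{n+n^2}-\frac{E[D]}{n}.
\]
\end{prop}

\begin{proof}
We have $-p'(z)=(n-1)z(1-z)^{n-2}\ge0$, $p(0)=\frac1n$, $p(1)=0$ and $\int_0^1p(z)\,dz=\frac2{n+n^2}$. Hence
\[
\frac1m\sum_{t=1}^mp(Z_i(t))=\int_0^1-p'(z)\,G(z)\,dz\ \ge\ \int_0^1-p'(z)\,(z-D)\,dz=\frac2{n+n^2}-\frac Dn .
\]
The hypothesis on the other players gives \eqref{eq:select}, so \eqref{eq:price} implies $E[\W_i(t)]\ge E[p(Z_i(t))]-\frac1{n+n^2}$. Averaging over $t$ finishes the proof.
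\end{proof}

\section{Conclusion and future work}
\label{s:conclusion}

In the idealized model of \cite{QPQ}, the expected normalized work of a player is $\frac1n-E[AB^{n-1}]$ for two uniform variables $A$ and $B$, which coincide exactly when she is honest. The inequality of arithmetic and geometric means then gives the main theorem, with a strict loss for every lie.

Proposition~\ref{p:ks} relaxes the test for one player only. It is not an analysis of the implementable algorithm of \cite{QPQ}, in which estimated distributions and false rejections also distort the values of honest players. Accounting for these effects is a natural next step. Since the bound depends on a player's final values only through the average of $p$, it would also be interesting to know whether monitoring this one number can replace the goodness-of-fit test in practice.

\end{document}
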